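\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\title{Near-maximin designs on non hypercube domains\\ in a quadratic number of annealing steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exploratory designs for computer experiments are often computed by simulated annealing on the
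\textsc{maximin} criterion. For general bounded domains, Auffray, Barbillon and Marin proved that such an
algorithm converges under logarithmic cooling, and left its speed open. We determine the order of the number
of iterations it needs. For every $\varepsilon>0$, every large design size $N$ and every monotone schedule
that cools fast enough, $O(N^2)$ iterations give a design whose minimal distance is at least $1-\varepsilon$
times the optimum, except with probability exponentially small in $N$. This holds in every fixed dimension and
on every domain with a negligible boundary. With $o(N^2)$ iterations, no monotone schedule reaches any fixed
fraction of the optimum, and the original logarithmic schedule needs $e^{cN^2}$ iterations to bring its current
design to that level. The result applies to the square root schedule used in practice, and even at zero temperature.

\vspace{0.2cm}\noindent{\bf Keywords:} computer experiments, \textsc{maximin} designs, simulated annealing,
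convergence speed, hard spheres, entropy.
\end{abstract}

\section{Introduction}

Before a costly numerical code can be replaced by a kernel interpolator, one has to choose the points
$\bX=(\bx_1,\ldots,\bx_N)$ of its domain $E\subset\mathbb{R}^d$ at which it is run. The \textsc{maximin}
criterion \citep{jmy} asks that
$$
\delta_{\bX}=\min_{i\neq j}\|\bx_i-\bx_j\|\qquad\text{be close to}\qquad
\delta_N^*=\sup_{\bX\in E^N}\delta_{\bX}\,.
$$
Since the work of \citet{mm}, simulated annealing has been a standard way to look for such designs.

For domains that are not hypercubes, \citet{abm} introduced an annealing algorithm that moves one point at a
time. Their Theorem 3.1 concerns the inverse temperatures
\begin{equation}\label{logschedule}
\beta_n=\frac{1}{C_0}\log(n+e)\,,\qquad C_0>N\delta_N^*\,.
\end{equation}
It states that, for fixed $N$, the minimal distance of the $n$th design $\bX^{(n)}$ converges in probability to
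the essential supremum of $\delta$. They point out that the criterion is too irregular for their method to give
a speed. In their application they use the much faster schedule $\beta_n=\sqrt n/T_0$, which has no guarantee.

General annealing theory does not fill this gap. It relates the best constant in a logarithmic schedule to the
depth of the local optima \citep{hajek,hs}. Its rates, even for smooth criteria, carry factors that are
exponential in the dimension of the state space \citep{tz}, here $Nd$. Polynomial approximation guarantees exist
for particular problems such as matchings and spanning trees \citep{sh,drw}. For the related hard sphere chains,
rapid mixing has been proved at low density \citep{hpp,kvz}, whereas good designs are almost close packed.

Among other design algorithms, greedy packing guarantees $\delta_\bX\ge\delta_N^*/2$ \citep{pz}. The ratio
$1-\varepsilon$ can be reached by solving the problem exhaustively in small cubes and assembling the solutions,
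in the spirit of \citet{hm}. To our knowledge, no bound polynomial in $N$ was available for annealing on the
\textsc{maximin} criterion.

We prove the following for the algorithm of \citet{abm}, with a non-decreasing sequence $(\beta_n)$, a fixed
$\varepsilon\in(0,1)$ and $N$ large. The constants $c,C$ do not depend on $N$ or on the schedule, and both
statements hold with probability at least $1-e^{-cN}$.
\begin{itemize}
\item If the inverse temperature has reached $CN^{1+1/d}$ by iteration $cN^2$, then
$\delta_{\bX^{(n)}}\ge(1-\varepsilon)\delta_N^*$ at any given time $n\ge CN^2$ (Theorem \ref{main}).
\item If $n\le cN^2$ or $\beta_n\le cN^{1+1/d}$, then $\delta_{\bX^{(n)}}<\varepsilon\delta_N^*$
(Theorem \ref{lower}).
\end{itemize}
Thus the orders of the running time and of the temperature are both optimal. There is no upper limit on the
speed of cooling.

The reason is that $\delta_\bX$ can increase only when a point of the closest pair is selected. Meanwhile the
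other points move as hard spheres. At any low temperature the algorithm therefore performs a slow compression,
like the packing heuristic of \citet{ls}. We show that it is slow enough for the chain to keep an almost maximal
entropy, and hence to keep some free space. No mixing estimate is needed. The principle that a small entropy
dissipation forces an almost minimal free energy is due to \citet{holley} for lattice spin systems. Bounding the
dissipation on average over time is classical \citep{gpv}, and \citet{lmrrw} used it to obtain optimization
guarantees without mixing. The additional difficulties here are that the number of points is fixed, that the
criterion is a global minimum, and that the principle fails for jammed designs.

Section 2 gives volume estimates for sets of designs. Section 3 recalls the algorithm and proves the lower
bound. Section 4 contains the entropy argument, and Section 5 the main theorem. Section 6 treats variants and
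particular schedules, including one that has both our guarantee and the convergence proved by \citet{abm}.

\section{Volume bounds for separated designs}

Throughout, $|\cdot|$ is the Lebesgue measure and $E$ is a bounded Borel set with $|E|>0$ and $|\partial E|=0$.
After a dilation we may assume $|E|=1$. The size $N$ is always taken large enough, and $o(\cdot)$ refers to
$N\to\infty$. Let $\omega$ be the volume of the unit ball and $\ell=N^{-1/d}$. For any family $\bW$ of at least
two points we set
$$
s(\bW)=\delta_{\bW}/\ell\,.
$$
Since $E$ is bounded, $s\le\bar s$ on $E^N$ for a constant $\bar s$. We write $\bX_{-i}$ for $\bX$ without
$\bx_i$, and $\bX^{i,\by}$ for $\bX$ with $\bx_i$ replaced by $\by$.

The first lemma is the classical existence of the close packing density and of the free energy of hard spheres;
see \citet{fisher} and \citet[Sections 3.3 and 3.4]{ruelle}.

\begin{lemma}\label{thermo}
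There is $a_*\in(0,\infty)$ such that the \textsc{maximin} distance of $n$ points in $[0,1]^d$ is equivalent to
$a_*n^{-1/d}$. Let $Z_n(a)$ be the probability that $n$ independent uniform points of $[0,1]^d$ have mutual
distances at least $an^{-1/d}$. For $0\le a<a_*$, the limit $F(a)=-\lim_n n^{-1}\log Z_n(a)$ exists and is
finite, and $F$ is continuous on $[0,a_*)$.
\end{lemma}

The function $F$ is non-negative and non-decreasing. As each $Z_n$ is monotone, the convergence is uniform on
compact subsets of $[0,a_*)$. We transfer the upper bounds to $E$.

\begin{lemma}\label{transfer}
We have $\limsup_N\delta_N^*/\ell\le a_*$. For $0\le a<a_*$,
$|\{\bX\in E^N:s(\bX)\ge a\}|\le e^{-NF(a)+o(N)}$.
\end{lemma}

\begin{proof}
Cover $E$ by finitely many cubes of total volume at most $1+\zeta$. If $s(\bX)\ge a>0$, such a cube $Q$ contains
at most $(a_*/a)^d|Q|N+o(N)$ points of $\bX$. Summing gives $a^d\le(1+\zeta)a_*^d+o(1)$, and $\zeta>0$ is arbitrary.

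Next, fix a cube $Q\supset\bar E$ and finitely many closed cubes $Q_j\subset Q$, disjoint from each other and
from $\bar E$. Put $A=1+\sum_j|Q_j|$. The ratio $\nu=A/|Q|$ can be made arbitrarily close to $1$. Draw
$n=N+\sum_j\lfloor N|Q_j|\rfloor$ uniform points in $Q$. By Stirling's formula, with probability
$\nu^ne^{o(N)}$ exactly $N$ of them fall in $E$ and $\lfloor N|Q_j|\rfloor$ in each $Q_j$. Considering the event
that all mutual distances are at least $a\ell$, we get
$$
e^{-NAF(a\nu^{1/d})+o(N)}\ \ge\ \nu^{NA}\,|\{s\ge a\}|\,e^{-N(A-1)F(a)}\,.
$$
Let $N\to\infty$ and then $\nu\to1$.
\end{proof}

From now on a target level $a_1\in(0,a_*)$ is fixed. The \emph{free region} of $\bW$ and its volume are
$$
\Phi(\bW)=\{\by\in E:\ \mathrm{dist}(\by,\bW)>a_1\ell\}\,,\qquad v(\bW)=|\Phi(\bW)|\,.
$$
Given a constant $L$, a \emph{block} is a half-open cube of the grid of mesh $L\ell$ that is contained in $E$.
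The $O(\ell)$-neighbourhood of $\partial E$ has volume $o(1)$, so there are $(1-o(1))N/L^d$ blocks.

\begin{proposition}\label{holes}
There are $\eta,c_1>0$ such that the set $\cB=\{\bX:s(\bX)\le a_1,\ v(\bX)<\eta\}$ satisfies
$$
\int_{\cB}e^{NF(s(\bX))}\,d\bX\le e^{-c_1N}\,.
$$
\end{proposition}

\begin{proof}
Choose $a_2>a_1$ and $\nu>1$ with $a_2\nu^{1/d}<a_*$, and put $n_0=\lfloor\nu L^d\rfloor$. By Lemma
\ref{thermo}, we can fix $L$ so that a cube of side $L-2a_2$ contains $n_0+1$ points at mutual distances larger
than $a_2$. Each block then contains balls $D_0,\ldots,D_{n_0}$ of radius $(a_2-a_1)\ell/2$, at distance more than
$a_1\ell$ from each other and from the boundary of the block.

Let $a\le a_1$ and let $\bX$ be uniform on $\{s\ge a\}$. Condition on which points lie in which block. At most
$N/(\nu L^d)$ blocks contain more than $n_0$ points. Hence at least $c'N$ blocks contain at most $n_0$ points,
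where $c'=(1-1/\nu)/(2L^d)$. Such a block, with $n$ points, is a \emph{success} if these points lie in
$D_1,\ldots,D_n$, in the order of their indices. In that case $D_0\subset\Phi(\bX)$.

Given all the points outside the block, its $n$ points are uniform on a set that contains
$D_1\times\cdots\times D_n$. So the conditional probability of a success is at least
$p=(N|D_0|/L^d)^{n_0}$, a positive constant. The number of successes thus dominates a binomial variable. By
Hoeffding's inequality it is at least $pc'N/2$, except with probability $e^{-c_0N}$, where $c_0=p^2c'/2$. With
the constant $\eta=pc'N|D_0|/2$, this reads
$$
|\{s\ge a,\ v<\eta\}|\le e^{-c_0N}|\{s\ge a\}|\,.
$$
Cut $[0,a_1]$ into finitely many intervals on which $F$ varies by at most $c_0/4$. Applying this bound and Lemma
\ref{transfer} at their left endpoints gives the result with $c_1=c_0/2$.
\end{proof}

We keep this $\eta$, and set $\Omega=\{\bX:s(\bX)\le a_1\}$ and $\cH=\Omega\setminus\cB$. The parameter $L$ is
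free again. A \emph{group} is a union $G$ of $k$ blocks, not necessarily adjacent. Its volume is $\bar n/N$,
where $\bar n=kL^d$. For a family $\bW$ of points outside $G$, let
$$
A_n(\bW)=\{\bY\in G^n:\ s(\bY,\bW)=s(\bW)\}\,.
$$

\begin{lemma}\label{fill}
For every $\kappa>0$ there are $\zeta_0\in(0,1)$ and $L$ such that, for all $k$, if
$|n-\bar n|\le\zeta_0\bar n$ and $s(\bW)=a\le a_1$, then
$$
|A_n(\bW)|\ge n!\,N^{-n}e^{n(1-F(a)-\kappa)}\,.
$$
\end{lemma}

\begin{proof}
Put $L'=L-2a_1$ and split $n=n_1+\cdots+n_k$ as evenly as possible. In the $j$th block, place $n_j$ points at
mutual distances at least $a\ell$ in the concentric cube of side $L'\ell$. This gives
$$
|A_n(\bW)|\ge n!\,N^{-n}\prod_{j=1}^k\frac{(L')^{dn_j}}{n_j!}\,Z_{n_j}\big(a\,n_j^{1/d}/L'\big)\,.
$$
As $\zeta_0\to0$ and $L\to\infty$, we have $n_j/(L')^d\to1$ uniformly. By Stirling's formula and Lemma
\ref{thermo}, the logarithm of the $j$th factor, divided by $n_j$, tends to $1-F(a)$ uniformly in $a\le a_1$.
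\end{proof}

\section{The annealing chain}

We recall Algorithm 1 of \citet{abm}. Its parameters are $\gamma>0$, a positive definite matrix $\Sigma$, and
variances $\tau_t\in[\tau_{min},\tau_0]$ with $\tau_{min}>0$. We keep $\gamma,\Sigma,\tau_{min},\tau_0$ fixed as
$N$ grows. A \emph{schedule} is a deterministic non-decreasing sequence $\beta_t\ge0$, which may depend on $N$.

\bigskip\hrule
\begin{algo}\label{algo}\normalfont\sffamily
Let $\bX^{(0)}$ consist of $N$ independent uniform points of $E$. For $t\ge1$, with $\bX=\bX^{(t-1)}$:
\begin{enumerate}
\item select $i$ with probability proportional to $\sum_{j\neq i}(\|\bx_i-\bx_j\|+\gamma)^{-1}$;
\item draw $\by$ from $\mathcal{N}_d(\bx_i,\tau_t\Sigma)$ conditioned on $E$, and call $q_{t,i}(\bX,\by)$ the
joint density of $(i,\by)$;
\item with $\bY=\bX^{i,\by}$, set $\bX^{(t)}=\bY$ with probability
$$
\min\left(1,\ e^{\beta_t(\delta_\bY-\delta_\bX)}\,\frac{q_{t,i}(\bY,\bx_i)}{q_{t,i}(\bX,\by)}\right),
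$$
and $\bX^{(t)}=\bX$ otherwise.
\end{enumerate}
\end{algo}
\hrule\bigskip

Only two properties of the proposal will be used. It commutes with permutations of the points, and there are
constants $q_-,q_+>0$ such that
\begin{equation}\label{proposal}
q_-/N\le q_{t,i}(\bX,\by)\le q_+/N\qquad(\bX\in E^N,\ \by\in E)\,.
\end{equation}
Indeed, the terms in step 1 lie between $(\mathrm{diam}(E)+\gamma)^{-1}$ and $\gamma^{-1}$, and the Gaussian
densities are bounded above and below on $E$.

Put $b_t=\beta_tN^{-1-1/d}$, so that $\beta_t\delta_\bX=Nb_ts(\bX)$. Let $K_t$ be the kernel of iteration $t$,
and write $gK_t$ for its action on a density $g$. The move from $\bX$ to $\bY=\bX^{i,\by}$ has density
$$
r_{t,i}(\bX,\by)=\min\left(q_{t,i}(\bX,\by),\ q_{t,i}(\bY,\bx_i)\,e^{Nb_t(s(\bY)-s(\bX))}\right).
$$
It satisfies detailed balance with respect to $e^{Nb_ts}$, which is therefore $K_t$-invariant. From $\Omega$, a
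move to the free region cannot decrease $s$. Hence
\begin{equation}\label{minor}
r_{t,i}(\bX,\by)\ge q_-/N\qquad\text{if }\bX\in\Omega\text{ and }\by\in\Phi(\bX_{-i})\,.
\end{equation}
The density $u_t$ of $\bX^{(t)}$ is symmetric in the $N$ points. We first show that it grows slowly.

\begin{proposition}\label{growth}
Let $C_1=q_+d\omega\bar s^{\,d-1}$ and $C_2=\bar s+C_1$.
\begin{enumerate}
\item[(i)] Let $\theta>0$, let all the difference quotients of $\varphi:[0,\infty)\to\mathbb{R}$ lie in
$[\theta,b_t]$, and put $g=e^{N\varphi(s)}$. Then $gK_t\le\big(1+C_1/(N\theta)\big)g$.
\item[(ii)] For every schedule and $t\ge1$, $u_t\le\min\big(e^{N\bar sb_t},\,e^{C_2\sqrt t}\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) With $\bY=\bX^{i,\by}$,
$$
(gK_t-g)(\bX)=\sum_i\int_E\big[g(\bY)r_{t,i}(\bY,\bx_i)-g(\bX)r_{t,i}(\bX,\by)\big]d\by\,.
$$
If $s(\bY)\ge s(\bX)$, the bracket is non-positive by detailed balance, because the slopes of $\varphi$ are at
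most $b_t$. If $s(\bY)<s(\bX)$, then $s(\bY)=\|\by-\bx_j\|/\ell$ for some $j\ne i$, and the bracket is at most
$g(\bX)e^{-N\theta(s(\bX)-s(\bY))}q_+/N$. Summing over $i,j$ and using polar coordinates around $\bx_j$,
$$
(gK_t-g)(\bX)\le g(\bX)\,q_+d\omega\int_0^{s(\bX)}z^{d-1}e^{-N\theta(s(\bX)-z)}dz\le\frac{C_1}{N\theta}\,g(\bX)\,.
$$
(ii) We have $u_0=1$. Invariance and the monotonicity of $b_t$ give $u_t\le e^{Nb_ts}$ by induction. Given
$\theta>0$, use this bound as long as $b_t\le\theta$, and then use (i) with $\varphi(a)=\theta a$. This yields
$u_t\le\exp(N\theta\bar s+C_1t/(N\theta))$ for all $t$. Take $\theta=\sqrt t/N$.
\end{proof}

\begin{theorem}\label{lower}
For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for $N$ large and every schedule,
$$
\PP\big(\delta_{\bX^{(n)}}\ge\varepsilon\delta_N^*\big)\le e^{-cN}
\qquad\text{whenever }n\le cN^2\text{ or }\beta_n\le cN^{1+1/d}\,.
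$$
\end{theorem}

\begin{proof}
Since $E$ contains a cube, $\delta_N^*/\ell$ is bounded below. So $E$ can be partitioned into $m=O(N)$ sets of
diameter less than $\varepsilon\delta_N^*$. By Maclaurin's inequality, the probability that $N$ uniform points
fall in distinct sets is largest when the sets have equal volumes. Therefore
\begin{equation}\label{birthday}
\PP(\text{the $N$ points fall in distinct sets})\le e^{-N(N-1)/(2m)}\,.
\end{equation}
This bounds $|\{\delta\ge\varepsilon\delta_N^*\}|$. Multiply by the bound of Proposition \ref{growth}(ii) and
take $c$ small.
\end{proof}

We turn to the upper bound. As long as there is free space, the chain makes steady progress. This is seen on a
smoothed criterion, similar to the one of \citet{mm}, which is used only in the analysis.

\begin{proposition}\label{drift}
There is a constant $\lambda\ge1$ such that $V(\bX)=\sum_{i<j}e^{-N\lambda\|\bx_i-\bx_j\|/\ell}$ satisfies
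$$
\EE\big[V(\bX^{(t)})\mid\bX^{(t-1)}=\bX\big]\le\Big(1-\frac{q_-\eta}{N}\Big)V(\bX)
\qquad\text{if }\bX\in\cH\text{ and }b_t\ge2\lambda\,.
$$
\end{proposition}

\begin{proof}
A move of $\bx_i$ deletes the terms that involve $\bx_i$ and creates new ones. By \eqref{minor}, each point moves
with probability at least $q_-\eta/N$. So the deleted terms have mean at least $2q_-\eta V(\bX)/N$.

Write $a=s(\bX)$. If $\|\by-\bx_j\|=z\ell$ with $j\neq i$, then $s(\bX^{i,\by})\le z$, and so
$r_{t,i}(\bX,\by)\le(q_+/N)\min(1,e^{-2N\lambda(a-z)})$. The created terms thus have mean at most
$$
q_+d\omega\,e^{-N\lambda a}\int_0^\infty z^{d-1}e^{-N\lambda|z-a|}dz\le\frac{C'}{N\lambda}V(\bX)\,,
$$
where $C'$ does not depend on $\lambda\ge1$. Take $\lambda\ge C'/(q_-\eta)$.
\end{proof}

An elementary comparison will show that this progress is not lost later.

\begin{lemma}\label{keep}
If $0\le w\le\xi e^{Nb_t(s-a)}$ for some $\xi,a>0$, then $\int_{\{s<a\}}wK_{t+1}\cdots K_n\le\xi$ for all $n\ge t$.
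\end{lemma}

\begin{proof}
Let $w_n=wK_{t+1}\cdots K_n$ and $g_n=\xi e^{Nb_n(s-a)}$. The function $g_{n+1}$ is $K_{n+1}$-invariant. It is at
least $g_n$ on $\{s\ge a\}$ and at most $g_n$ elsewhere. Hence
$$
\int(w_{n+1}-g_{n+1})_+\le\int(w_n-g_{n+1})_+\le\int(w_n-g_n)_++\int_{\{s<a\}}(g_n-g_{n+1})\,.
$$
So $\int(w_n-g_n)_++\int_{\{s<a\}}g_n$ is non-increasing in $n$. It is at most $\xi$ for $n=t$, and it bounds
$\int_{\{s<a\}}w_n$.
\end{proof}

\section{Entropy bounds}

It remains to show that the chain avoids $\cB$. By Proposition \ref{holes}, it is enough to keep most of its mass
at a density not much larger than $e^{NF(s)}$. We prove that a density that violates this bound loses relative
entropy at a rate independent of $N$.

Let $\rho=e^{\sqrt N\,s}$ and $\psi(z)=z\log z-z+1\ge0$. For a bounded probability density $u$ on $E^N$, and
for $\bX\in\Omega$, define
$$
\hat u_i(\bX)=\rho(\bX)\,\frac{\int_E(u\I_\Omega)(\bX^{i,\by})\,d\by}{\int_E(\rho\I_\Omega)(\bX^{i,\by})\,d\by}\,.
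$$
The ratio $\hat u_i/\rho$ depends only on $\bX_{-i}$. The relative entropy and the dissipation of $u$ are
$$
H(u)=\int u\log\frac u\rho\,,\qquad
\cD(u)=\frac1N\sum_{i=1}^N\int_\Omega\I\{v(\bX_{-i})\ge\eta/2\}\ \hat u_i\,\psi(u/\hat u_i)\,d\bX\,.
$$
By Jensen's inequality, $-\bar s\sqrt N\le H(u)\le\log\|u\|_\infty$.

\begin{proposition}\label{dissip}
If $b_t\ge1$, then $H(uK_t)\le H(u)-\frac12q_-\eta\,\cD(u)+C_1N^{-1/2}$.
\end{proposition}

\begin{proof}
Let $K^i$ be the sub-Markov kernel that moves $\bx_i$ to $\by$ with density
$(q_-/N)\I_\Omega(\bX)\I_{\Phi(\bX_{-i})}(\by)$. Its mass is $h_i(\bX)=(q_-/N)\I_\Omega(\bX)v(\bX_{-i})$. By
\eqref{minor}, $K_t=\sum_iK^i+K'$ with $K'$ non-negative. The ratio $uK^i/\rho K^i$ equals the function
$\hat u_i/\rho$ of $\bX_{-i}$. The log-sum inequality, applied to this decomposition and then to $K'$, gives
\begin{align*}
\int uK_t\log\frac{uK_t}{\rho K_t}
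&\le\sum_i\int h_iu\log\frac{\hat u_i}{\rho}+\int\Big(1-\sum_ih_i\Big)u\log\frac u\rho\\
&=H(u)-\sum_i\int h_iu\log\frac{u}{\hat u_i}\,.
\end{align*}
For fixed $\bX_{-i}$, the functions $u\I_\Omega$ and $\hat u_i\I_\Omega$ have the same integral in $\bx_i$. The
last sum is therefore $\sum_i\int h_i\hat u_i\psi(u/\hat u_i)\ge\frac12q_-\eta\,\cD(u)$. Finally,
$\log(\rho K_t/\rho)\le C_1N^{-1/2}$ by Proposition \ref{growth}(i) with $\theta=N^{-1/2}$.
\end{proof}

In the rest of this section, $\bX$ is a random design with density $u$. For a group $G$, let $n_G$ be the number
of points of $\bX$ in $G$, and let $\bW$ be the family of the other points. Let
$I_G=\int_{G^{n_G}}u(\bY,\bW)\,d\bY$, where $\bY$ takes the indices of the points in $G$. We call $G$
\emph{peaked} if
$$
\bX\in\cH\,,\qquad 1\le n_G\le2\bar n\,,\qquad s(\bW)=s(\bX)\qquad\text{and}\qquad
u(\bX)>\frac{4I_G}{|A_{n_G}(\bW)|}\,.
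$$
The next lemma is a path comparison in the manner of \citet{dsc}. The paths move the points of $G$ to the free region.

\begin{lemma}\label{peak}
In any family of disjoint groups, the expected number of peaked groups is at most $C'N\cD(u)$, where $C'$
depends only on $\bar n$ and $\eta$.
\end{lemma}

\begin{proof}
Put $e_i(\bZ,\by)=\big(\sqrt{u(\bZ)}-\sqrt{u(\bZ^{i,\by})}\big)^2$ if $s(\bZ^{i,\by})=s(\bZ)\le a_1$ and
$v(\bZ_{-i})\ge\eta/2$, and $e_i(\bZ,\by)=0$ otherwise. In the first case $\hat u_i(\bZ)=\hat u_i(\bZ^{i,\by})$.
Since $(\sqrt z-1)^2\le\psi(z)$, it follows that
\begin{equation}\label{dirichlet}
\sum_i\iint e_i(\bZ,\by)\,d\by\,d\bZ\le4N\cD(u)\,.
\end{equation}

Fix a group $G$, the indices $i_1<\cdots<i_n$ of the points in $G$, with $1\le n\le2\bar n$, and the other
points $\bW$, with $s(\bW)\le a_1$ and $v(\bW)\ge\eta$. Let $P$ be the set of $n$-tuples of points of $\Phi(\bW)$
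at distance more than $a_1\ell$ from $G$ and from each other. These constraints exclude a volume $O(1/N)$ for
each point, so $|P|\ge(\eta/2)^n$.

Write $A=A_n(\bW)$ and $g(\bY)=\sqrt{u(\bY,\bW)}$, and let $\bar g$ be the mean of $g$ on $A$. Then
$\bar g^2\le I_G/|A|$. If $G$ is peaked at $(\bY,\bW)$, then $\bY\in A$ and $g(\bY)>2\bar g$. Since the mean
minimizes the quadratic deviation,
$$
\int_{G^n}g^2\,\I\{G\text{ peaked}\}\,d\bY\le4\int_A(g-\bar g)^2
\le4\Big(\frac2\eta\Big)^n\int_A\int_P\big(g(\bY)-g(\bY')\big)^2d\bY'd\bY\,.
$$
Let $\bZ^j$ be the design $(\by'_1,\ldots,\by'_j,\by_{j+1},\ldots,\by_n,\bW)$. For $\bY\in A$ and $\bY'\in P$, all
the $\bZ^j$ satisfy $s(\bZ^j)=s(\bW)$ and $v(\bZ^j)\ge\eta/2$. Hence
$$
\big(g(\bY)-g(\bY')\big)^2\le n\sum_{j=1}^ne_{i_j}(\bZ^{j-1},\by'_j)\,.
$$

We integrate the $j$th term over $\bY,\bY',\bW$ and sum it over $i_1<\cdots<i_n$. It depends only on
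$\bZ=\bZ^{j-1}$ and $\by'_j$. The variables $\by_1,\ldots,\by_{j-1}\in G$ contribute at most
$(\bar n/N)^{j-1}$, and $\by'_{j+1},\ldots,\by'_n$ contribute at most $1$. The indices $i_j,\ldots,i_n$ are
determined by $\bZ$, being those of its points in $G$. There are at most $N^{j-1}$ choices for the other indices.
The result is therefore at most
$$
\bar n^{\,j-1}\sum_i\iint\I\{\mathbf{z}_i\in G\}\,e_i(\bZ,\by)\,d\by\,d\bZ\,.
$$
Sum over $j\le n\le2\bar n$ and over the disjoint groups, and use \eqref{dirichlet}.
\end{proof}

\begin{proposition}\label{spread}
Let $a_0,\kappa>0$ and $\cG=\cH\cap\{s\ge a_0\}$. There is $\alpha>0$ such that, for $N$ large, every bounded
symmetric probability density $u$ with $\cD(u)\le\alpha$ satisfies
$$
\int_{\cG}u\ \I\big\{u>e^{N(F(s)+\kappa)}\big\}\le\frac12\,.
$$
\end{proposition}

\begin{proof}
Take $\zeta_0$ and $L$ from Lemma \ref{fill}, applied with $\kappa/2$. We choose $\zeta\le\zeta_0$ small, then
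$k$ large, then $\alpha$ small. Independently of $\bX$, order the blocks at random and cut the list into as many
groups $G_1,\ldots,G_m$ of $k$ blocks as possible. Then $m\bar n=N-o(N)$ and $m\bar n\le N$. Let $G_0$ be the
rest of $E$. The sets $G_0,\ldots,G_m$ are called \emph{cells}.

\medskip\noindent\emph{Step 1: most points lie in regular groups.}
For $\bX\in\cG$, a group $G_j$, $j\ge1$, is \emph{regular} if $|n_{G_j}-\bar n|\le\zeta\bar n$, if removing its
points leaves $s$ unchanged, and if it is not peaked. Let $N'$ be the number of points outside regular groups.

Since $s(\bX)\ge a_0$, each block contains a bounded number of points, and only $o(N)$ points lie within
distance $O(\ell)$ of $\partial E$. Given $\bX$, the count $n_{G_j}$ is thus a sum of $k$ bounded terms sampled
without replacement. Its mean is $\bar n+o(1)$ and its variance is $O(k)$. For $k$ large, Chebyshev's inequality
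shows that the first condition fails with probability at most $\zeta$. The second condition fails for at most
two groups, as such a group must meet every closest pair. By Lemma \ref{peak}, the number $m'$ of irregular
groups satisfies $\EE[m'\I_\cG]\le\zeta m+2+C'N\alpha$. Moreover $N'\le N-(1-\zeta)\bar n(m-m')$. For
$\alpha\le\zeta/(C'\bar n)$ we obtain
\begin{equation}\label{exceptional}
\EE[N'\I_\cG]\le3\zeta N+o(N)\,.
\end{equation}

\medskip\noindent\emph{Step 2: a factorization of $u$.}
Fix the cells. Let $\mathbf{g}$ be the list of the cells that contain $\bx_1,\ldots,\bx_N$. Let $p_i$ be the
conditional density of $\bx_i$ given $\mathbf{g},\bx_1,\ldots,\bx_{i-1}$, set to zero where it is undefined. By
symmetry, the probability of a list $\mathbf{g}$ is at most $\prod_jn_{G_j}!/N!$. Since $N!\ge(N/e)^N$, almost surely
\begin{equation}\label{factor}
u(\bX)\le e^N\prod_{j=0}^m\Big(n_{G_j}!\prod_{i:\,\bx_i\in G_j}\frac{p_i}{N}\Big)\,.
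\end{equation}
Let $n_{(i)}$ be the number of points in the cell of $\bx_i$, and let $I_i=\int_Eu(\bX^{i,\by})\,d\by$. Define
$$
R_G=\frac{I_G}{u(\bX)}\prod_{i:\,\bx_i\in G}p_i\,,\qquad R_i=\frac{I_i}{u(\bX)}\,\frac{n_{(i)}\,p_i}{2N}\,.
$$
We claim that $\EE R_G\le1$ and $\EE R_i\le1$. In both expectations the factor $u(\bX)$ cancels.

For $R_G$, fix $\mathbf{g}$ and the points outside $G$. Then $I_G$ is constant. The product of the $p_i$ has
integral at most $1$, as one sees by integrating in decreasing order of $i$. Integrating $I_G$ over the outside
points gives the probability of $\mathbf{g}$, and these probabilities sum to $1$.

For $R_i$, fix $\bX_{-i}$. On each cell, $n_{(i)}$ is constant and $p_i$ has integral at most $1$ in $\bx_i$. So
$\int_En_{(i)}p_i\,d\bx_i\le(N-1)+(m+1)\le2N$. Since $\int I_i\,d\bX_{-i}=1$, the claim follows.

\medskip\noindent\emph{Step 3: bounding the factors.}
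Let $\bX\in\cG$ and $a=s(\bX)$. By Lemma \ref{fill}, the factor of a regular group $G$ in \eqref{factor} is
$$
n_G!\,N^{-n_G}R_G\,\frac{u(\bX)}{I_G}\le4R_G\,e^{n_G(F(a)-1+\kappa/2)}\,.
$$
In the other cells we use $n!\le n^n$. Each of their $N'$ points then contributes at most
$$
\frac{n_{(i)}p_i}{N}=2R_i\cdot\frac{u}{\hat u_i}\cdot\frac{\hat u_i}{I_i}\,.
$$

If $s(\bX_{-i})=a$, every $\by\in\Phi(\bX_{-i})$ gives $s(\bX^{i,\by})=a$. The denominator in the definition of
$\hat u_i$ is then at least $\eta\rho(\bX)$, so $\hat u_i/I_i\le1/\eta$. At most two indices have
$s(\bX_{-i})>a$. For these, choose a point of $\bX_{-i}$ at distance more than $a_1\ell$ from $\partial E$. Every
$\by$ within $a_1\ell$ of it gives $\bX^{i,\by}\in\Omega$. The denominator is thus at least $\omega a_1^d/N$, and
$\log(\hat u_i/I_i)\le O(\sqrt N)$.

We now take logarithms in \eqref{factor}, using $\log(4R)\le R+1$ and $\log R\le\log(1/\zeta)+\zeta R-1$. This
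gives $\log u(\bX)\le N(F(a)+\kappa/2)+\Xi$ with the non-negative remainder
$$
\Xi=N'\log\frac{2e}{\zeta\eta}+\sum_{j=1}^m(R_{G_j}+1)+\zeta\sum_{i=1}^NR_i
+\sum_{i=1}^N\Big(\log\frac{u}{\hat u_i}-1\Big)_++O(\sqrt N)\,.
$$
Since $z(\log z-1)_+\le\psi(z)$, the expectation of the last sum on $\cG$ is at most $N\cD(u)$. With
\eqref{exceptional} and Step 2,
$$
\frac1N\,\EE[\Xi\,\I_\cG]\le3\zeta\log\frac{2e}{\zeta\eta}+\frac2{\bar n}+\zeta+\alpha+o(1)\,.
$$
Our choice of $\zeta,k,\alpha$ makes this at most $\kappa/4$. By Markov's inequality,
$\PP(\bX\in\cG,\ \Xi>\kappa N/2)\le1/2$.
\end{proof}

\section{Convergence speed of the algorithm}

\begin{theorem}\label{main}
Let $E\subset\mathbb{R}^d$ be a bounded Borel set with $|E|>0$ and $|\partial E|=0$, and let
$\varepsilon\in(0,1)$. There are $c,C,N_0>0$, depending only on $E$, $\varepsilon$ and the constants in
\eqref{proposal}, with the following property. If $N\ge N_0$ and the schedule satisfies
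$$
\beta_{\lfloor cN^2\rfloor}\ge CN^{1+1/d}\,,
$$
then Algorithm \ref{algo} gives
$$
\forall n\ge CN^2\,,\qquad\PP\big(\delta_{\bX^{(n)}}\ge(1-\varepsilon)\delta_N^*\big)\ge1-e^{-cN}\,.
$$
\end{theorem}

\begin{proof}
Take $a_1=(1-\varepsilon/3)a_*$, then $\eta,c_1$ from Proposition \ref{holes} and $\lambda$ from Proposition
\ref{drift}. Put $\kappa=c_1/4$. Since $F$ is continuous and non-decreasing, there is a piecewise linear function
$\varphi$ on $[0,\infty)$, with slopes in some interval $[\theta,\Lambda]\subset(0,\infty)$, such that
$F\le\varphi\le F+\kappa$ on $[0,a_1]$. Choose $c_2>0$ with
$$
C_2\sqrt{3c_2}\le\kappa\qquad\text{and}\qquad C_1c_2/\theta\le\kappa\,,
$$
and let $t_0=\lfloor c_2N^2\rfloor$. We shall take $c\le c_2$ and $C\ge\max(\Lambda,2\lambda)$, so that
$b_t\ge C$ for $t\ge t_0$. None of the constants defined below depends on $c$ or $C$. A probability is called
\emph{negligible} if it is at most $e^{-c'N}$ for such a constant $c'>0$. Let
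$$
\sigma=\min\{t\ge t_0:\ \bX^{(t)}\notin\cH\}\,.
$$

\noindent\emph{Step 1: the chain leaves $\cH$ in time $O(N^2)$.}
We have $e^{-N\lambda s}\le V\le N^2$. By Proposition \ref{drift} and Markov's inequality, for $t\ge t_0$,
$$
\PP\big(\sigma>t,\ s(\bX^{(t)})\le a\big)\le N^2\exp\big(N\lambda a-q_-\eta(t-t_0)/N\big)\,.
$$
With $a=a_1$, this gives a constant $C_3$ such that $\PP(\sigma>T)$ is negligible for
$T=\lfloor C_3N^2\rfloor$. With $a=a_0:=q_-\eta c_2/(2\lambda)$, it shows that
\begin{equation}\label{notdilute}
\PP\big(\exists\,t\in[2t_0,T]:\ \sigma>t,\ s(\bX^{(t)})<a_0\big)\quad\text{is negligible.}
\end{equation}
By Proposition \ref{growth}(ii), $u_t\le e^{C_4N}$ for all $t\le T$, where $C_4=C_2\sqrt{C_3}$.

\medskip\noindent\emph{Step 2: it does not leave through $\cB$.}
Fix $t\in[t_0,T]$. We show that $\PP(\sigma=t,\ \bX^{(t)}\in\cB)$ is negligible. If $t\le3t_0$, it is at most
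$e^{C_2\sqrt t}|\cB|\le e^{-3\kappa N}$. Suppose now that $t>3t_0$.

Let $\cG$ and $\alpha$ be given by Proposition \ref{spread} for $a_0$ and $\kappa$. For $t'<t$ and an
integrable $w\ge0$, let $\pi_{t'}(w)$ be the mass of the trajectories that start from $w$ at time $t'$, are in
$\cG$ at times $t',\ldots,t-1$, and are in $\cB$ at time $t$. This is linear in $w$ and at most $\int w$. By
\eqref{notdilute}, it is enough to bound $\pi_{t-t_0}(u_{t-t_0})$.

Fix an integer $M>4(C_4+2)/(q_-\eta\alpha)$. Suppose that $t-t_0\le t'\le t-MN$, and that $w\le u_{t'}$ is
symmetric with $\int w\ge e^{-N}$. Then $H(w/\!\int w)\le(C_4+1)N$. By Proposition \ref{dissip}, each iteration
from a density with $\cD>\alpha$ decreases $H$ by at least $q_-\eta\alpha/4$. Since $H\ge-N$, there is
$t''\in[t',t'+MN)$ such that the normalization of $wK_{t'+1}\cdots K_{t''}$ has dissipation at most $\alpha$.
Proposition \ref{spread} then gives a decomposition into symmetric non-negative functions
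$$
\I_\cG\cdot(wK_{t'+1}\cdots K_{t''})=w'+w''\,,\qquad w'\le e^{N(\varphi(s)+\kappa)}\,,\qquad
\int w''\le\frac12\int w\,.
$$

At most $t_0$ iterations separate $t''$ from $t$. By Proposition \ref{growth}(i) and the choice of $c_2$,
$w'K_{t''+1}\cdots K_t\le e^{N(\varphi(s)+2\kappa)}$. By Proposition \ref{holes}, the integral of this bound over
$\cB$ is at most $e^{(3\kappa-c_1)N}=e^{-\kappa N}$. Consequently
$$
\pi_{t'}(w)\le\pi_{t''}(w')+\pi_{t''}(w'')\le e^{-\kappa N}+\pi_{t''}(w'')\,.
$$

Since $w''\le u_{t''}$, the argument can be repeated from $w''$. Starting from $u_{t-t_0}$, we apply it
$J=\lfloor t_0/(MN)\rfloor$ times, or until the mass falls below $e^{-N}$. This gives
$$
\pi_{t-t_0}(u_{t-t_0})\le Je^{-\kappa N}+2^{-J}+e^{-N}\,,
$$
which is negligible because $J$ is of order $N$.

\medskip\noindent\emph{Step 3: conclusion.}
A sum of $O(N^2)$ uniformly negligible terms is negligible. So, outside an event of negligible probability,
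$\sigma\le T$ and $s(\bX^{(\sigma)})>a_1$. Let $a'=(1-2\varepsilon/3)a_*$, and require also that $C\ge C_3$ and
$C(a_1-a')\ge C_4+1$. For $t\in[t_0,T]$, the density of $\bX^{(t)}$ on the event
$\{\sigma=t,\ s(\bX^{(t)})>a_1\}$ is at most
$$
e^{C_4N}\,\I\{s>a_1\}\le e^{-N}e^{Nb_t(s-a')}\,.
$$
By Lemma \ref{keep}, for any $n\ge T$ this event contributes at most $e^{-N}$ to $\PP(s(\bX^{(n)})<a')$. That
probability is therefore negligible, uniformly in $n\ge T$. By Lemma \ref{transfer},
$a'\ell\ge(1-\varepsilon)\delta_N^*$ for $N$ large. It remains to take $c$ small enough.
\end{proof}

\section{Variants and application to usual schedules}

When $E$ is known only through its indicator function, Algorithm 2 of \citet{abm} uses an unconditioned Gaussian
proposal and rejects the points that fall outside $E$. Its proposal density satisfies \eqref{proposal}, and we
never used that this density has total mass one. Theorems \ref{lower} and \ref{main} thus hold for it as well.

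\paragraph{The square root schedule.}
In practice, \citet{abm} take $\beta_n=\sqrt n/T_0$, where $T_0$ is a fixed fraction of the median of
$\delta_\bX$ for a uniform design. Applying \eqref{birthday} with $m\le N^2/4$ sets of diameter $O(N^{-2/d})$
shows that $T_0=O(N^{-2/d})$. So $\beta_{\lfloor cN^2\rfloor}$ is at least of order $N^{1+2/d}$, and the condition
of Theorem \ref{main} holds for every $\varepsilon$ once $N$ is large. Together with Theorem \ref{lower}, this
gives, in probability as $N\to\infty$,
\begin{equation}\label{threshold}
\frac{\delta_{\bX^{(n)}}}{\delta_N^*}\longrightarrow
\begin{cases}0&\text{if }n/N^2\to0\,,\\ 1&\text{if }n/N^2\to\infty\,.\end{cases}
\end{equation}

\paragraph{Zero temperature.}
Let a constant $\beta$ tend to infinity, with $N$ and $n$ fixed. By dominated convergence, the law of $\bX^{(n)}$
converges in total variation to that of the chain that rejects every move decreasing $\delta$. Our bounds are
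uniform in $\beta$, so \eqref{threshold} also holds for this chain.

\paragraph{Logarithmic schedules.}
In \eqref{logschedule}, $C_0$ is at least of order $N^{1-1/d}$. By Theorem \ref{lower}, there is $c>0$ such that
$\PP(\delta_{\bX^{(n)}}\ge\varepsilon\delta_N^*)\le e^{-cN}$ for every $n\le e^{cN^2}$. A shift of the clock removes
this delay and preserves the convergence for fixed $N$.

\begin{proposition}
Let $C_0>N\delta_N^*$ and $\beta_n=\log(n+n_1+e)/C_0$, where the integer $n_1\ge N$ satisfies
$\log n_1\ge C_0CN^{1+1/d}$, with $C$ as in Theorem \ref{main}. Then $\delta_{\bX^{(n)}}$ converges in probability
to the essential supremum of $\delta$ as $n\to\infty$. If $N\ge N_0$, the conclusion of Theorem \ref{main} holds too.
\end{proposition}

\begin{proof}
The second assertion is immediate. For the first, consider the chain with schedule \eqref{logschedule}, which
converges by Theorem 3.1 of \citet{abm}. The densities $r_{t,i}$ are bounded below for $t\le n_1$, and
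$n_1\ge N$. So the law of that chain at time $n_1$ dominates a positive multiple $\xi$ of the uniform law. The
probability of any event for the shifted chain at time $n$ is then at most $1/\xi$ times its probability for the
unshifted chain at time $n+n_1$.
\end{proof}

These results have three limitations. First, they give the exact order in $N$, but $N_0$ is not explicit and the
constants of the proof are very large for small $\varepsilon$. They do not certify a particular run with a few
hundred points. Second, they use the uniform initialization and a lower bound $\tau_{min}$ independent of $N$.
Third, they use detailed balance, so they do not cover Algorithm 3 of \citet{abm}, which omits the ratio of
proposal densities.

\end{document}
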